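# Dynamic Byzantine-Robust Learning: A Short Pathwise Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

The DynaBRO method of Dorfman, Yehya and Levy (2024) converges even when the set of Byzantine workers changes during training. It combines robust aggregation, a multi-level Monte Carlo (MLMC) gradient estimator, and a fail-safe filter. We give a short, self-contained proof of its main guarantee, for the same algorithm and learning rate. We fix all messages of a round and average only over the server's random level. A deterministic inequality then bounds the squared bias in terms of the probability that the sampled level is inaccurate, which covers identity switches and unlucky samples at once. No constant in the resulting bound is larger than the original, and the cost of switching loses a factor of order $\log T$.

## 1. Introduction

A distributed learning system may contain *Byzantine* workers, which send arbitrary vectors in place of stochastic gradients. Robust aggregation limits their influence to the scale of the honest noise, but an error of that size in every round can still prevent convergence. The usual remedy is to average each worker's gradients over time. This is fragile when faults move between workers, because one corrupted message can spoil a whole average.

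Dorfman, Yehya and Levy (2024), henceforth DYL, designed DynaBRO for this *dynamic* setting. Their main result, Theorem 4.1, shows that $O(\sqrt T)$ of the $T$ rounds may contain identity switches without changing the convergence rate, up to logarithms. The proof averages over the samples and the MLMC level together. The filter breaks the telescoping sum behind MLMC, so the proof must compare the filtered estimator with an unfiltered one, and must treat rounds with switches separately.

We show that both steps can be avoided by conditioning on the messages. The sum then telescopes exactly up to the first inaccurate level, and the filter bounds the rest by a geometric series. The square of this remainder is proportional to the probability of drawing that level. The reason for the inaccuracy plays no role.

Section 3 proves this deterministic fact. Section 4 adds a tail bound and the usual descent step to obtain the theorem. The only other ingredient is the vector Hoeffding inequality, proved in Appendix B. Section 5, which the main proof does not use, applies the same viewpoint to the adaptive variant of DynaBRO.

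## 2. Preliminaries and Related Work

We first describe the setting and the algorithm, and then compare our argument with earlier ones.

### 2.1 Problem Formulation and Assumptions

The goal is to find an approximate stationary point of $f(x)=\mathbb E_{\xi\sim\mathcal D}F(x;\xi)$ on $\mathbb R^d$. The objective has a finite infimum $f^*$ and is $L$-smooth:
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2 .$$
Stochastic gradients are unbiased and satisfy the following.

**Assumption 2.1 (Bounded noise).** $\|\nabla F(x;\xi)-\nabla f(x)\|\le\mathcal V$ for all $x$ and $\xi$.

There are $m$ workers. At any moment $h=(1-\delta)m$ of them are honest, where $\delta<1/2$.

**Definition 2.2 (Allouah et al., 2023).** A rule $\mathcal A$ is *$(\delta,\kappa_\delta)$-robust* if, for all $g_1,\dots,g_m$ and all $S\subseteq[m]$ of size $h$,
$$\|\mathcal A(g_1,\dots,g_m)-\bar g_S\|^2\le\frac{\kappa_\delta}{h}\sum_{i\in S}\|g_i-\bar g_S\|^2,\qquad \bar g_S=\frac1h\sum_{i\in S}g_i .$$

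**Notation.** Write $\nabla_t=\nabla f(x_t)$, $\Delta_1=f(x_1)-f^*$, and
$$n=\lfloor\log T\rfloor,\qquad \gamma=2\kappa_\delta+\frac1m,\qquad C=\sqrt{8\log(16m^2T)},$$
$$a=C\mathcal V\sqrt\gamma,\qquad r_j=a\,2^{-j/2},\qquad \Lambda=\min\{94,\,16n\}.$$
Logarithms are binary, although the one in $C$ may also be taken natural. We assume $T\ge2$ and $\Delta_1>0$. In the other cases Theorem 4.1 below follows from the smoothness bound $\|\nabla_1\|^2\le2L\Delta_1$.

**The algorithm (DYL, Algorithm 2, Option 1).** At step $k$ of round $t$, the honest set is $\mathcal G_t^k$. Worker $i$ sends $g_{t,i}^k=\nabla F(x_t;\xi_{t,i}^k)$ if $i\in\mathcal G_t^k$, and an arbitrary vector otherwise. The aggregate at *level* $j$ is
$$\widehat g_t^{\,j}=\mathcal A\Big(2^{-j}\sum_{k\le2^j}g_{t,1}^k,\ \dots,\ 2^{-j}\sum_{k\le2^j}g_{t,m}^k\Big).$$
The server draws $J_t$ with $\mathbb P(J_t=j)=2^{-j}$ for $j\ge1$, and ends the round after $2^{J_t}$ steps. It then sets $x_{t+1}=x_t-\eta g_t$, where, writing $J=J_t$,
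$$g_t=\widehat g_t^{\,0}+2^{J}\big(\widehat g_t^{\,J}-\widehat g_t^{\,J-1}\big)\,\mathbf 1\big\{J\le n,\ \|\widehat g_t^{\,J}-\widehat g_t^{\,J-1}\|\le(1+\sqrt2)\,r_J\big\}.\tag{1}$$
The norm test is the *fail-safe filter*. The set $\tau_d$ of *dynamic* rounds consists of those $t$ for which $\mathcal G_t^1,\dots,\mathcal G_t^{2^{J_t}}$ are not all equal.

**Randomness.** We define the messages and honest sets for every $k$, as those that would occur if the round lasted $k$ steps. Let $\mathcal H_t$ be the $\sigma$-field generated by the earlier rounds and by all samples, honest sets and messages of round $t$. We spell out two conventions that DYL use implicitly.

- **(R1)** The samples of round $t$ are i.i.d. from $\mathcal D$ given the earlier rounds and $\mathcal G_t^1$.
- **(R2)** The level $J_t$ is independent of $\mathcal H_t$.

The first underlies the concentration bounds in their Lemma D.1. The second underlies the telescoping in their Lemma D.4, where the same $\widehat g_t^{\,j}$ serves for $J_t=j$ and for $J_t=j+1$. The adversary may thus see every sample and switch adaptively, but is not told in advance when the round will end. Section 4 shows that the theorem is false without (R2).

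### 2.2 Related Work

**The original analysis.** The algorithm and the theorem are due to DYL, and we know of no other proof. We keep two standard ingredients of their argument: a tail bound for the aggregate, based on Pinelis (1994), and the descent step for biased gradients of Ajalloeian and Stich (2020). Both are proved here. The simplification lies between them, as Table 1 shows.

*Table 1. Estimates used in the two proofs.*

| Estimate | DYL | This paper |
|---|---|---|
| Tail of the aggregation error | Lemma D.1 | Lemma 4.2 |
| Mean squared error of each level | Corollary D.2 | Not needed |
| Probability that the filter rejects | Lemma D.3 | Not needed |
| Mean increment conditioned on rejection | Lemmas D.4, I.5 | Not needed |
| Bias and variance | Lemma D.4, with separate static and dynamic bias bounds | Lemma 3.1, deterministic |

**MLMC estimation.** Debiasing by a random level was developed by McLeish (2011), Rhee and Glynn (2015), and Blanchet and Glynn (2015). The truncated form in (1) follows Asi et al. (2021) and Dorfman and Levy (2022). Closest to our viewpoint, Beatson and Adams (2019) analyze SGD with randomized telescoping sums whose increments obey deterministic bounds. Here the filter enforces such bounds, but it also deletes terms, and Lemma 3.1 measures the resulting error. Comparing estimates across geometric scales up to a first failure is also familiar from Lepski's method (Lepskii, 1990).

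**Byzantine-robust SGD.** Karimireddy et al. (2021) used worker momentum to obtain convergence with fixed identities. More recently, Ruan et al. (2026) gave a unified analysis with and without momentum, and Gaucher et al. (2026) approached robustness through inexact gradients. We do not use these results.

## 3. Warm-up: MLMC with Fixed Messages

In this section we study one round in which only $J_t$ is random.

### 3.1 Averaging over the Level

Fix $t$, and define the errors and filtered increments
$$e_j=\widehat g_t^{\,j}-\nabla_t,\qquad y_j=(e_j-e_{j-1})\,\mathbf 1\{\|e_j-e_{j-1}\|\le r_{j-1}+r_j\}.\tag{2}$$
These are $\mathcal H_t$-measurable. Since $r_{j-1}+r_j=(1+\sqrt2)r_j$, equation (1) reads
$$g_t-\nabla_t=e_0+\sum_{j=1}^n2^jy_j\mathbf 1\{J_t=j\}.$$
By (R2), the conditional bias and variance satisfy
$$b_t:=\mathbb E[g_t\mid\mathcal H_t]-\nabla_t=e_0+\sum_{j=1}^ny_j,\qquad v_t:=\mathbb E\big[\|g_t-\nabla_t-b_t\|^2\mid\mathcal H_t\big]\le\sum_{j=1}^n2^j\|y_j\|^2.\tag{3}$$

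### 3.2 The First Inaccurate Level

Call level $j\in\{0,\dots,n\}$ *inaccurate* if $\|e_j\|>r_j$, and let $I_j$ be the indicator of this.

**Lemma 3.1.** *Whatever the messages are, $v_t\le6a^2n$ and*
$$\|b_t\|^2\le\frac{2a^2}{T}+\Lambda\Big(\|e_0\|^2I_0+a^2\sum_{j=1}^n2^{-j}I_j\Big).$$

*Proof.* We always have $\|y_j\|\le(1+\sqrt2)r_j$, which gives the variance bound. An increment between two accurate levels passes the filter, by the triangle inequality. So if all levels are accurate, then $b_t=e_n$ and $\|b_t\|^2\le a^22^{-n}\le2a^2/T$.

Otherwise let $\ell$ be the first inaccurate level, and put $\rho=1+(1+\sqrt2)\sum_{i=1}^n2^{-i/2}$. If $\ell\ge1$, the sum telescopes up to level $\ell-1$, so
$$\|b_t\|^2=\Big\|e_{\ell-1}+\sum_{j=\ell}^ny_j\Big\|^2\le(\rho\,r_{\ell-1})^2=2\rho^2a^22^{-\ell}.$$
If $\ell=0$, then $r_0<\|e_0\|$, and the same geometric sum gives $\|b_t\|\le\rho\|e_0\|$.

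It remains to check that $2\rho^2\le\Lambda$. The infinite series gives $2\rho^2<2(4+2\sqrt2)^2<94$, which settles $n\ge6$. For $n=1,\dots,5$, the values of $2\rho^2$ round up to $15,31,46,58,68$, each below $16n$. ∎

The sum $\sum_{j=1}^n2^{-j}I_j$ is exactly the conditional probability that the server draws an inaccurate level.

## 4. Dynamic Byzantine-Robustness

We now state and prove the main result.

**Theorem 4.1.** *Let Assumption 2.1 hold and let $\mathcal A$ be $(\delta,\kappa_\delta)$-robust. With the learning rate*
$$\eta=\min\Big\{\frac{\sqrt{\Delta_1}}{3C\mathcal V\sqrt{L\gamma T\log T}},\ \frac1L\Big\},$$
*the iterates of DynaBRO satisfy*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla_t\|^2\le8C\mathcal V\sqrt{\frac{L\Delta_1\gamma\log T}{T}}+\frac{2L\Delta_1+8C^2\mathcal V^2\gamma}{T}+\Lambda C^2\mathcal V^2\gamma\,\frac{\mathbb E|\tau_d|}{T}.$$

Theorem 4.1 of DYL is this bound with $12$, $9$ and $16\log T$ in place of $8$, $8$ and $\Lambda$. They write $|\tau_d|$ without an expectation and treat it as fixed. Our statement includes that case, and also allows $\tau_d$ to depend on the samples and the levels.

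The proof needs one probabilistic fact: without a switch, a level is rarely inaccurate.

**Lemma 4.2.** *In every round, $\|e_0\|^2\le ma^2$, and for $0\le j\le n$,*
$$\mathbb P\big(I_j=1\ \text{ and }\ \mathcal G_t^1=\dots=\mathcal G_t^{2^j}\big)\le p:=\frac1{32m^2T}.$$

*Proof.* Condition on the earlier rounds and on $S=\mathcal G_t^1$. Let $N=2^j$ and
$$z_i=\frac1N\sum_{k\le N}\big(\nabla F(x_t;\xi_{t,i}^k)-\nabla_t\big),\qquad \bar z=\frac1h\sum_{i\in S}z_i,\qquad z=(z_i)_{i\in S}\in\mathbb R^{dh}.$$
If $S$ stays honest for $N$ steps, Definition 2.2 and $\sum_{i\in S}\|z_i-\bar z\|^2\le\|z\|^2$ give
$$\|e_j\|\le\|\bar z\|+\sqrt{\kappa_\delta/h}\,\|z\|.\tag{4}$$
For $j=0$ this always applies, so $\|e_0\|^2\le\mathcal V^2(1+\sqrt{\kappa_\delta})^2\le2m\gamma\mathcal V^2\le ma^2$.

By (R1), $\bar z$ is an average of $hN$ independent centered vectors of norm at most $\mathcal V$. Likewise, $z$ is an average of $N$ such vectors of norm at most $\mathcal V\sqrt h$. Apply Hoeffding's inequality (Lemma B.1) to both, with $u=C\sqrt{2/5}$. Since $(16m^2T)^{3/5}\ge32^{3/5}=8$, the total failure probability is at most
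$$4e^{-C^2/5}\le4(16m^2T)^{-8/5}\le p.$$
Outside the failure event, the right side of (4) is at most
$$\frac{u\mathcal V}{\sqrt N}\Big(\sqrt{2/m}+\sqrt{\kappa_\delta}\Big)\le\frac{u\mathcal V}{\sqrt N}\sqrt{\Big(2+\frac12\Big)\Big(\frac1m+2\kappa_\delta\Big)}=r_j,$$
where we used $h>m/2$ and Cauchy–Schwarz. ∎

*Proof of Theorem 4.1.* By Lemma 4.2 and then (R2),
$$\sum_{j=1}^n2^{-j}\,\mathbb EI_j\le p+\sum_{j\ge1}2^{-j}\,\mathbb P\big(\mathcal G_t^1,\dots,\mathcal G_t^{2^j}\text{ not all equal}\big)=p+\mathbb P(t\in\tau_d).$$
Lemma 4.2 also gives $\mathbb E[\|e_0\|^2I_0]\le ma^2p$. Since $\Lambda(m+1)p\le6/T$, Lemma 3.1 yields
$$\mathbb E\|b_t\|^2\le\frac{8a^2}{T}+\Lambda a^2\,\mathbb P(t\in\tau_d).\tag{5}$$

Next, smoothness and $\eta L\le1$ give
$$\begin{aligned}\mathbb E[f(x_{t+1})\mid\mathcal H_t]&\le f(x_t)-\eta\langle\nabla_t,\nabla_t+b_t\rangle+\frac\eta2\|\nabla_t+b_t\|^2+\frac{L\eta^2}2v_t\\&=f(x_t)-\frac\eta2\|\nabla_t\|^2+\frac\eta2\|b_t\|^2+\frac{L\eta^2}2v_t.\end{aligned}$$
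Take expectations, sum over $t$, and insert (5) and $v_t\le6a^2\log T$:
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla_t\|^2\le\frac{2\Delta_1}{\eta T}+6\eta La^2\log T+\frac{8a^2}T+\Lambda a^2\frac{\mathbb E|\tau_d|}T.$$
For the given $\eta$, the first term is at most $6a\sqrt{L\Delta_1\log T/T}+2L\Delta_1/T$. The second is at most $2a\sqrt{L\Delta_1\log T/T}$. ∎

**When the level is revealed.** No proof can drop (R2), even for fixed identities. Take $F(x;\xi)=x^2/2+\xi x$ on $\mathbb R$, with $\xi$ a uniform sign. Use three workers and the median, which is $(1/3,1)$-robust. Suppose worker 3 knows $J_t$.

- If $J_t\ge2$, it copies worker 1. Then $g_t-x_t$ has mean zero by symmetry.
- If $J_t=1$, it sends $x_t+1$. The median is the larger honest average, whose mean error is $1/2$ at level 0 and $3/8$ at level 1. The filter passes, so $g_t-x_t$ has mean $2\cdot\frac38-\frac12=\frac14$.

The overall bias is $1/8$. Starting from $x_1=-1/8$, we get $\mathbb Ex_t=-1/8$ and hence $\mathbb E\|\nabla_t\|^2\ge1/64$ for all $t$, although $\tau_d$ is empty.

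## 5. Adaptivity

Option 2 of DynaBRO needs neither $L$ nor $\delta$. It makes three changes.

1. Level $j$ uses the *median-filtered mean* with radius $w=C\mathcal V2^{-j/2}$. This rule selects a *center*, meaning an input with more than $m/2$ inputs within distance $w$, and averages all inputs within $2w$ of it. It returns $0$ if no center exists.
2. The filter uses $\theta=6\sqrt2\,C\mathcal V$ in place of $a$.
3. The learning rate is $\eta_t=\eta_0/s_t$, where $s_t^2=\sum_{k\le t}\|g_k\|^2$. No step is taken if $s_t=0$.

Let $\bar\tau_d$ be the set of rounds whose honest set would change within the first $2^n$ steps. This is how dynamic rounds enter the proof of DYL, which takes the honest set of a static round to be constant at all levels. The following recovers their Theorem 5.2, with $\widetilde O$ hiding logarithms in $m$ and $T$.

**Theorem 5.1.** *Let Assumption 2.1 hold and let $|f|\le M$. Put $\zeta=2M/\eta_0+\eta_0L$ and $\tilde\gamma=32\delta^2+1/m$. Then Option 2 satisfies*
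$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla_t\|^2\in\widetilde O\Big(\zeta\mathcal V\sqrt{\frac{\tilde\gamma}T}+\frac{\zeta^2}T+\mathcal V^2\,\frac{\mathbb E|\bar\tau_d|}T\Big).$$

The proof again starts from (3) and is given in Appendix A.

## 6. Conclusion and Future Work

Once the messages are fixed, the analysis of DynaBRO's estimator reduces to a telescoping sum and a geometric series. Sampling noise enters only through the probability that a level is inaccurate. Lemma 3.1 assumes nothing about the data or the aggregator, so it may also be useful for dependent or heavy-tailed noise. Such an extension would require a counterpart of Lemma 4.2.

## Appendix A. Analysis of the Adaptive Variant

We prove Theorem 5.1. The geometry of the aggregator follows Alistarh et al. (2018) and DYL. Inequality (6) is the standard AdaGrad-Norm estimate, also used by DYL. Equations (2) and (3) remain valid with $\theta$ in place of $a$.

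**Accuracy of a level.** Use the notation of Lemma 4.2. By Lemma B.1 with $u=C/2$, the bounds
$$\|z_i\|\le w/2\quad(i\in S),\qquad\|\bar z\|\le w/\sqrt{2m}$$
hold except with probability $2(m+1)e^{-C^2/8}\le1/(4mT)$.

Suppose they hold and $S$ stays honest for $2^j$ steps. Then every honest input is a center. Any center is within $w$ of some honest input, hence within $3w/2$ of $\nabla_t$. So all honest inputs are retained, and every retained input is within $7w/2$ of $\nabla_t$. At most a $\delta$ fraction of the retained inputs are Byzantine. Therefore
$$\|e_j\|\le w\Big(\frac1{\sqrt{2m}}+\frac{7\delta}2\Big)\le\tilde a\,2^{-j/2},\qquad\text{where }\tilde a:=C\mathcal V\sqrt{\tilde\gamma}\le\theta.$$
At level 0 we always have $\|z_i\|\le\mathcal V\le w/2$. Hence $\|e_0\|\le7C\mathcal V/2\le\theta$ surely.

**Bias and variance.** Call a round *clean* if $\|e_j\|\le\tilde a2^{-j/2}$ for all $0\le j\le n$. The expected number of other rounds is at most $U:=\mathbb E|\bar\tau_d|+(n+1)/(4m)$.

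In a clean round the sum in (3) telescopes, so $\|b_t\|^2\le2\tilde a^2/T$, and also $v_t\le6n\tilde a^2$. In any round the filter gives $\|b_t\|\le\rho\theta\le7\theta$ and $v_t\le6n\theta^2$. Thus
$$B:=\sum_t\mathbb E\|b_t\|^2\le2\tilde a^2+49\theta^2U,\qquad W:=\sum_t\mathbb Ev_t\le6n(\tilde a^2T+\theta^2U).$$

**Descent.** Let $s_0=0$. Smoothness and $\|g_t\|^2\le2s_t(s_t-s_{t-1})$ give
$$\langle\nabla_t,g_t\rangle\le\frac{s_t}{\eta_0}\big(f(x_t)-f(x_{t+1})\big)+L\eta_0(s_t-s_{t-1}).$$
Summation by parts shows that
$$\sum_ts_t\big(f(x_t)-f(x_{t+1})\big)=\sum_t(s_t-s_{t-1})\big(f(x_t)-f(x_{T+1})\big)\le2Ms_T,$$
and so
$$\sum_t\langle\nabla_t,g_t\rangle\le\zeta s_T.\tag{6}$$

Set $G=\sum_t\mathbb E\|\nabla_t\|^2$ and $Q=\sum_t\mathbb E\|\nabla_t+b_t\|^2$. Both are finite, because smoothness implies $\|\nabla f\|^2\le4LM\le\zeta^2$. Twice the expectation of the left side of (6) equals $G+Q-B$, and $\mathbb Es_T^2=Q+W$. Hence
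$$G+Q-B\le2\zeta\sqrt{Q+W}\le Q+\zeta^2+2\zeta\sqrt W.$$
Cancel $Q$, insert the bounds on $B$ and $W$, and use $2\zeta\sqrt{6n\theta^2U}\le\zeta^2+6n\theta^2U$:
$$G\le2\zeta\tilde a\sqrt{6nT}+2\zeta^2+2\tilde a^2+(49+6n)\theta^2U.$$

Dividing by $T$ and using $1/m\le\tilde\gamma$ gives the theorem with an extra term $\widetilde O(\mathcal V^2\tilde\gamma/T)$. If $\mathcal V\sqrt{\tilde\gamma/T}\le\zeta$, the first term of the theorem absorbs it. Otherwise the theorem follows directly from $G/T\le\zeta^2$. ∎

## Appendix B. A Technical Lemma

The following inequality, and the use of $\cosh$ to prove it, are due to Pinelis (1994).

**Lemma B.1 (Vector Hoeffding inequality).** *Let $X_1,\dots,X_K$ be independent centered vectors in a Euclidean space, with $\|X_k\|\le R$. For every $u>0$,*
$$\mathbb P\Big(\Big\|\frac1K\sum_kX_k\Big\|>\frac{uR}{\sqrt K}\Big)\le2e^{-u^2/2}.$$

*Proof.* Rescale so that $R=1$, and let $\lambda=u/\sqrt K$. The function $s\mapsto\cosh(\lambda\sqrt s)$ is increasing and convex on $[0,\infty)$, since its power series has nonnegative coefficients.

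For fixed $x$, we have $\|x+X_k\|^2\le\|x\|^2+2\langle x,X_k\rangle+1$. The right side lies in $[(\|x\|-1)^2,(\|x\|+1)^2]$, and its mean is the midpoint of that interval. Bounding the convex function by its chord gives
$$\mathbb E\cosh(\lambda\|x+X_k\|)\le\frac{\cosh(\lambda\|x\|-\lambda)+\cosh(\lambda\|x\|+\lambda)}2=\cosh(\lambda\|x\|)\cosh\lambda.$$
By induction, $\mathbb E\cosh(\lambda\|\sum_kX_k\|)\le(\cosh\lambda)^K\le e^{u^2/2}$. Markov's inequality now bounds the probability by $e^{u^2/2}/\cosh(u^2)\le2e^{-u^2/2}$. ∎
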